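# Subexponential Algorithms for Context-Bounded Analysis of Recursive State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-bounded reachability asks whether recursive threads that share a set $G$ of global states can reach a target within $k$ contexts. The known algorithms pay a factor of at least $|G|^k$. We show that this factor can be avoided. Let $N$ be the size of the input, including $k$ and $|G|$. For two threads we obtain time $N^{O(1)}2^{O(\sqrt{k\log|G|\log N})}$, which is at most $N^{O(\sqrt k)}$. For any number of threads and every $\varepsilon>0$ we obtain time $|G|^{\varepsilon k}N^{O_\varepsilon(1)}$, by a reduction to a recent algorithm of Gaspers for constraint satisfaction over rings.

We also consider weights from a commutative idempotent semiring of height $H$. At an additive cost of $H\cdot N^{O(1)}$, the two-thread bound still holds, and any number of threads can be handled in time $|G|^{(1/2+\varepsilon)k}N^{O_\varepsilon(1)}$. Both weighted algorithms are semiring circuits. We prove unconditionally that their exponents are optimal for such circuits, the first up to a constant factor and the second up to $\varepsilon$.

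## 1 Introduction

**Context-bounded analysis.** Recursive state machines (RSMs) model programs with procedures [1]. A concurrent RSM consists of $n$ such machines, called threads, that communicate through a finite set $G$ of global states. Reachability is undecidable even for two threads [24]. Qadeer and Rehof [23] restored decidability by considering only computations with at most $k$ *contexts*, where a context is a stretch of steps of a single thread. The length of a context and the depth of the stacks remain unbounded. This restriction has become a standard way of finding concurrency bugs [21].

**Semiring framework.** When transitions carry weights from a semiring, reachability generalizes to the *$k$-bounded distance* from a source to a target. The Boolean semiring gives reachability, and min-plus semirings give the cost of a cheapest witness.

**Previous results.** Let $N$ be the size of the input, including $k$ and $|G|$. The algorithm of [23] takes time $n^k|G|^kN^{O(1)}$. Chatterjee, Kragl, Mishra and Pavlogiannis [3] reduced the polynomial part. They obtained $O(|\mathcal R|\,\theta_e\theta_x\,n^k|G|^{k+2})$, where $|\mathcal R|$ is the size of the concurrent RSM and $\theta_e,\theta_x$ bound the numbers of entries and exits of a module. Chini, Kolberg, Krebs, Meyer and Saivasan [4] replaced $n^k$ by $2^k$, and left open whether the exponent must be linear in $k$.

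All these algorithms enumerate the global states at the context switches. Each therefore pays $|G|^k$, even for two threads.

| Threads | Weights | Our time bound | Lower bound |
|---|---|---|---|
| 2 | commutative, finite height | $2^{O(\sqrt{k\log\lvert G\rvert\log N})}$ | matching for semiring circuits; matching for all algorithms under the Clique hypothesis |
| any | Boolean, or commutative with at most $N$ elements | $\lvert G\rvert^{\varepsilon k}$ | |
| any | commutative, finite height | $\lvert G\rvert^{(1/2+\varepsilon)k}$ | $\lvert G\rvert^{(1/2-\varepsilon)k}$ for semiring circuits |

*Table 1. Our results. Polynomial factors in $N$ and the height are omitted; their degree may depend on $\varepsilon$. The previous bound for reachability is $2^k|G|^k$ [4].*

**Our contributions.**

1. *Two threads.* Over every commutative idempotent semiring of height $H$, we compute the $k$-bounded distance in time $N^{O(1)}\big(H+2^{O(\sqrt{k\log|G|\log N})}\big)$ (Theorem 2). For a fixed program this is $2^{O(\sqrt{k\log k})}$. The same algorithm decides whether two context-free grammars share a word of a given length (Theorem 1).

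2. *Any number of threads.* We decide $k$-bounded reachability in time $|G|^{\varepsilon k}N^{O_\varepsilon(1)}$ for every $\varepsilon>0$, with no factor $n^k$ or $2^k$ (Theorem 3). The time is also at most $N^{O(k/\sqrt{\log k})}$, which answers the question of [4]. This is our only result that uses the recent preprint of Gaspers [8].

3. *Weighted analysis of any number of threads.* Over commutative idempotent semirings of height $H$ we obtain time $H\cdot N^{O(1)}+|G|^{(1/2+\varepsilon)k}N^{O_\varepsilon(1)}$ (Theorem 4).

4. *Lower bounds.* For semiring circuits, the exponents in items 1 and 3 are optimal, and three threads already require size $|G|^{\Omega(k)}$ (Theorem 5). The exponent in item 1 is optimal for all algorithms, unless $s$-cliques can be found with exponent $o(s)$ (Theorem 6).

**Technical contribution.**

- A computation of two threads is described by two derivation trees joined at their leaves. This graph is planar, but it is unknown and too expensive to guess. We encode its fragments as integer vectors, so that joining fragments is addition, and we saturate a small set of vectors.
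- With many threads, even the schedule is too expensive to guess. We reduce the problem to *tableaux*, whose rows check the behavior of the threads and whose columns check that short periods of time can be scheduled. The schedule is then quantified inside the columns and never written down.

The proofs are given in Appendices A–D.

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$. Logarithms are binary.

**Semirings.** Throughout, a semiring $\langle D,\oplus,\otimes,\bar0,\bar1\rangle$ is commutative and idempotent. We say that $a$ *absorbs* $b$ if $a\oplus b=a$. This is a partial order, and we assume a known bound $H$ on the length of its chains. An infinite $\oplus$-sum therefore equals one of its finite subsums, and $\otimes$ distributes over it. A semiring operation takes unit time.

**Concurrent RSMs.** An RSM is a collection of modules. A module has entry, internal and exit nodes, and boxes that invoke modules. A configuration $\langle u,S\rangle$ consists of a node and a stack of boxes. A transition from $u$ has one of three effects:

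- an internal transition leads from $\langle u,S\rangle$ to $\langle u',S\rangle$;
- a call of entry $e$ through box $b$ leads from $\langle u,S\rangle$ to $\langle e,bS\rangle$;
- a transition to exit $x$ leads from $\langle u,bS\rangle$ to $\langle\langle b,x\rangle,S\rangle$, where $\langle b,x\rangle$ is a return node.

Up to a polynomial change in size, RSMs are the same as finite automata that may push and pop stack symbols [1].

A concurrent RSM has $n$ RSMs as threads and a set $G$ of at least two global states. Every transition carries a weight and a pair $(g,g')$. It is enabled in global state $g$ and changes that state to $g'$. A computation interleaves steps of the threads, and its weight is the $\otimes$-product of the weights of its steps.

**The distance problem.** We are given a concurrent RSM, a bound $k\ge1$, and source and target states $g_s,g_t\in G$. For every thread we are also given finite automata for its sets of source and target configurations. The *$k$-bounded distance* $d_k$ is the $\oplus$-sum of the weights of all computations from source to target with at most $k$ contexts.

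We allow empty contexts, so we may assume that there are exactly $k$. Let $N$ be the total size of the threads and automata plus $k+|G|$.

**Remark 1.** A finite semiring that is not commutative can be handled by keeping the accumulated weight in the global state. This reduces the problem to reachability with $G\times D$ in place of $G$.

**Interfaces.** Let $\Sigma=G\times G$, and consider a word $w=(g_1,g_1')\cdots(g_r,g_r')$. It is a *path* from $g_1$ to $g_r'$ if $g_i'=g_{i+1}$ for all $i<r$. The empty word is a path from every state to itself.

A *$w$-run* of thread $j$ takes that thread from a source to a target configuration in $r$ consecutive, possibly empty, parts. Part $i$ starts in global state $g_i$ and ends in $g_i'$. Let $F_j(w)$ be the sum of the weights of all $w$-runs of thread $j$. We call $F_j$ the *interface* of the thread.

A *shuffle* of words is an interleaving that keeps the order within each word. Runs of the threads fit together exactly when their words can be shuffled into a path. By commutativity, distributivity and idempotence,

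$$d_k=\bigoplus\Big\{\bigotimes_{j=1}^nF_j(w_j)\ :\ \text{some shuffle of }w_1,\dots,w_n\text{ is a path of length }k\text{ from }g_s\text{ to }g_t\Big\}.\tag{1}$$

**Grammars.** A *grammar* has weighted rules of the forms $A\to BC$ and $A\to a$. The weight of a derivation tree is the product of the weights of its rules. The weight of a nonempty word is the sum over its derivation trees. The nodes of a derivation tree are the rule applications, so its leaves are the rules $A\to a$.

The following two lemmas are standard. The second is a tree partition in the style of [6].

**Lemma 1 (Interface grammars).** *In time $H\cdot N^{O(1)}$ one can compute, for every $j$, the value of $F_j$ on the empty word and a grammar of size $N^{O(1)}$ for its other values. The same holds if every letter $(g,g')$ is spelled as two letters $g\,g'$, and a fixed letter is optionally added at either end of the word.*

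**Lemma 2 (Clusters).** *Let $\ell\ge1$. The nodes of a derivation tree with $r$ leaves can be partitioned into $O(1+r/\ell)$ clusters with at most $\ell$ leaves each. Every cluster is a single binary node, or a subtree from which at most one subtree has been removed.*

In particular, a cluster is connected, at most three tree edges leave it, and its leaves form at most two intervals.

## 3 An Algorithm for Two Threads

We first solve a problem about grammars. Let $\mathcal A_1,\mathcal A_2$ be grammars over an alphabet $\Delta$ with $|\Delta|\ge2$. Assume that they have disjoint nonterminals and start symbols $S_1,S_2$. Their *bounded intersection* at length $r$ is

$$\bigoplus_{w\in\Delta^r}\mathcal A_1(w)\otimes\mathcal A_2(w).$$

For this problem, $N$ bounds $r$, $|\Delta|$ and the sizes of the grammars.

**Intuitive description.** Draw one derivation tree of $w$ above the word and the other below it. The result is a planar graph. The algorithm builds it from fragments and remembers only their boundaries.

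A tree edge on a boundary takes $O(\log N)$ bits to describe. So does a block of about $\log N/\log|\Delta|$ consecutive letters. We therefore apply planar separators to clusters of this size.

**Technical description.** A *span atom* is a symbol $A[i,j]$ with $0\le i<j\le r$. It stands for a nonterminal $A$ that derives positions $i+1,\dots,j$. A *letter atom* $a[i]$ stands for letter $a$ at position $i$. We work with integer combinations of atoms, called vectors.

A *tile* is a rule placed at particular positions. It has the weight of the rule and the following vector.

| Rule | Positions | Vector |
|---|---|---|
| $A\to BC$ | $i<h<j$ | $A[i,j]-B[i,h]-C[h,j]$ |
| $A\to a$ in $\mathcal A_1$ | $i$ | $A[i-1,i]-a[i]$ |
| $A\to a$ in $\mathcal A_2$ | $i$ | $A[i-1,i]+a[i]$ |

The *goal* is $\tau=S_1[0,r]+S_2[0,r]$. For a sufficiently large absolute constant $c$, let

$$\ell=\lceil\log N/\log|\Delta|\rceil,\qquad t=\big\lceil c\sqrt{1+r/\ell}\,\big\rceil .$$

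A vector is *narrow* if:

- its coefficients lie in $\{-1,0,1\}$;
- it contains at most $t$ span atoms;
- it contains at most one letter atom per position, and these positions are covered by $t$ intervals of length $\ell$.

```
Algorithm 1: Assemble
1  for every narrow vector v:
2      val(v) := ⊕ of the weights of the tiles with vector v
3  repeat 4r times:
4      for all narrow v, v' such that v + v' is narrow:
5          val(v + v') := val(v + v') ⊕ (val(v) ⊗ val(v'))
6  return val(τ)
```

**Correctness.** The algorithm never checks that two fragments are disjoint or that their union is planar. The first lemma shows that such checks are unnecessary.

**Lemma 3 (Soundness).** *Every multiset of tiles whose vectors sum to $\tau$ consists of a derivation tree of $\mathcal A_1$ and a derivation tree of $\mathcal A_2$ for the same word of length $r$.*

The second lemma uses planarity to show that narrow vectors suffice.

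**Lemma 4 (Completeness).** *For every such pair of derivation trees, the output of Algorithm 1 absorbs the product of their weights.*

**Complexity.** There are at most $N^{O(t)}(2|\Delta|+1)^{t\ell}=N^{O(t)}$ narrow vectors, and the running time is polynomial in this bound. This gives the following theorem.

**Theorem 1.** *The bounded intersection of two grammars over a commutative idempotent semiring can be computed in time $N^{O(1)}2^{O(\sqrt{r\log|\Delta|\log N})}$.*

Two threads alternate, so both see the global state at every context switch. Their distance problem is therefore a bounded intersection over the alphabet $G$.

**Theorem 2.** *For two threads over a commutative idempotent semiring of height $H$, the $k$-bounded distance can be computed in time*

$$N^{O(1)}\Big(H+2^{O(\sqrt{k\log|G|\log N})}\Big).$$

**Remark 2 (Comparison with existing work).** For reachability this bound is at most $N^{O(\sqrt k)}$, since $|G|\le N$. By the inequality of arithmetic and geometric means, it is also at most $|G|^{\varepsilon k}N^{O(1/\varepsilon)}$ for all $0<\varepsilon\le1$.

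It beats the bounds of [2, 3, 4, 23] once $|G|^k$ exceeds a fixed power of $N$. Below that threshold those bounds are already polynomial. The procedures of [3, 23] also output a representation of all reachable configurations, whereas ours answers a query for a given target.

## 4 Algorithms for Any Number of Threads

With three threads the graph of a computation need not be planar, and the schedule is no longer fixed. Section 4.1 gives a reduction that removes the recursion and the dependence on $n$. Sections 4.2 and 4.3 solve the reduced problem in two ways.

### 4.1 Tableaux

**Intuition.** We merge threads with few contexts, and we split threads with many contexts along their derivation trees. The resulting pieces are the rows of an array. The columns are short periods of time. A cell lists the contexts that one piece executes in one period.

**Tableaux.** A *tableau* consists of:

- an array of lengths $a_{i,e}\ge0$, with rows $i\in[Q]$ and columns $e\in[E]$;
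- for every row $i$, a table $f_i:\Sigma^{a_{i,1}+\dots+a_{i,E}}\to D$;
- global states $h_0,\dots,h_E$.

A *filling* assigns a word $x_{i,e}\in\Sigma^{a_{i,e}}$ to every cell. Column $e$ is *feasible* if some shuffle of $x_{1,e},\dots,x_{Q,e}$ is a path from $h_{e-1}$ to $h_e$. The *value* of the tableau is the sum of

$$\bigotimes_i f_i(x_{i,1}\cdots x_{i,E})$$

over the fillings in which all columns are feasible.

**Lemma 5 (Reduction).** *Let $1\le\ell\le k$ and $q=\lceil k/\ell\rceil$. In time $H\cdot N^{O(1)}+N^{O(q^2)}|G|^{O(\ell)}$ one can construct $N^{O(q^2)}$ tableaux whose values sum to $d_k$. Each has $O(q)$ rows and columns, $k$ letters in total, and at most $\ell$ letters in every row and every column.*

### 4.2 Reachability and Small Semirings

A tableau is a constraint system in which every letter occurs in only two constraints. It has no variables for the schedule. This allows us to apply the following result, which extends the subexponential algorithms for 3-SAT announced by Anthropic and OpenAI in October 2026 (see [8]).

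**Theorem (Gaspers [8, Theorem 27]).** *Consider variables with finite domains, and constraints that map assignments of their scopes to a commutative ring. The width of a constraint is the sum of the logarithms of the domain sizes in its scope. Suppose that the widths are at most $B$ and sum to $L$. Then the sum, over all assignments, of the product of the constraints can be computed with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations, in addition to reading the input.*

Our tableaux have $L=4k\log|G|$ and $L/B=\Omega(q)$. It is essential that $L$ does not grow with $q$. Recording the row that executes each context would add $k\log q$ to $L$, which would outweigh the saving of a factor $\sqrt{\log q}$.

**Theorem 3.** *Let $\kappa=k\log|G|$. For any number of threads, $k$-bounded reachability can be decided in time*

$$N^{O(1)}\,2^{O\left(\kappa/\sqrt{\log(2+\kappa/\log N)}\right)}.$$

*This is at most $|G|^{\varepsilon k}N^{O_\varepsilon(1)}$ for every $\varepsilon>0$, and at most $N^{O(k/\sqrt{\log k})}$ for $k\ge2$. The same bounds hold for the $k$-bounded distance over an explicitly given commutative idempotent semiring with at most $N$ elements.*

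### 4.3 General Semirings

The previous algorithm uses subtraction. We now evaluate a tableau with $\oplus$ and $\otimes$ alone.

**Intuitive description.** We add one row at a time. For every maximal stretch of consecutive contexts already placed, we remember only its first and last global state. In a good order of the rows, only about half of the context switches ever need to be remembered at once.

**Lemma 6 (Ordering).** *Let $1\le\ell\le k$. The vertices of a loop-free multigraph with at most $k$ edges and degrees at most $2\ell$ can be ordered so that at most $k/2+6\sqrt{k\ell}$ edges leave each prefix.*

**Technical description.** To *fuse* adjacent letters $(g,g')(g',g'')$ is to replace them by $(g,g'')$. A *summary* is a tuple $y=(y_1,\dots,y_E)$ of words over $\Sigma$ of total length at most

$$b=\lfloor k/4+3\sqrt{k\ell}\rfloor+E.$$

For every order of the rows we do the following, numbering the rows in that order.

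1. Let $V_0$ be $\bar1$ on the tuple of empty words and $\bar0$ on all other summaries.
2. Let $V_i(y')$ be the sum of $V_{i-1}(y)\otimes f_i(x_1\cdots x_E)$ over all summaries $y$ and contents $(x_1,\dots,x_E)$ of row $i$ that can produce $y'$. This means that each $y'_e$ arises from a shuffle of $y_e$ and $x_e$ by fusing across some of the gaps next to letters of $x_e$.
3. Sum $V_Q(y)$ over all $y$ in which each $y_e$ is a path from $h_{e-1}$ to $h_e$.

The output is the sum over all orders.

**Lemma 7 (Evaluation).** *This procedure computes the value of a tableau from Lemma 5 in time $N^{O(q)}|G|^{k/2+O(\sqrt{k\ell})}$.*

Taking $\ell$ to be a small fraction of $k$ gives the following theorem.

**Theorem 4.** *For every $\varepsilon>0$ and any number of threads, the $k$-bounded distance over a commutative idempotent semiring of height $H$ can be computed in time $H\cdot N^{O(1)}+|G|^{(1/2+\varepsilon)k}N^{O_\varepsilon(1)}$.*

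## 5 Lower Bounds

**Semiring circuits.** Fix an instance and regard its transition weights as inputs. A *semiring circuit* computes $d_k$ from these inputs and from constants, using binary $\oplus$ and $\otimes$ gates. The algorithms of Theorems 2 and 4 never branch on a weight, so they yield circuits whose size is bounded by their running time.

Our lower bounds hold over $\mathbb T_h=\langle\{0,\dots,h,\infty\},\min,+,\infty,0\rangle$, in which sums above $h$ become $\infty$. We take $h$ equal to the context bound. The height is then $O(N)$, so a polynomial dependence on the height does not evade the bounds.

**Graph polynomials.** Let $\Gamma$ be a loop-free multigraph with $m\ge2$ vertices, and let $\Lambda$ be a finite set. Take a variable $x_{v,\alpha}$ for every vertex $v$ and every labeling $\alpha$ of its incident edges by $\Lambda$. Define

$$P_{\Gamma,\Lambda}=\bigoplus_{\varphi:E(\Gamma)\to\Lambda}\ \bigotimes_v x_{v,\varphi|_v}.$$

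Consider the partitions of the vertices into three parts, each of size at most $m/2$. Let $\beta(\Gamma)$ be the least number of edges joining different parts of such a partition. The next lemma adapts the method of Jerrum and Snir [9].

**Lemma 8.** *For $h\ge m$, every circuit that computes $P_{\Gamma,\Lambda}$ over $\mathbb T_h$ has at least $|\Lambda|^{\beta(\Gamma)}$ gates.*

**From graphs to threads.** A graph *has $p$ pages* if its vertices can be ordered on a line and its edges split into $p$ classes so that no two edges of one class interleave. One stack can carry the labels of one page.

**Lemma 9.** *Let $a\ge2$. In each of the following cases there is an instance with $d_k=P_{\Gamma,\Lambda}$, all of whose weights are variables or $\bar1$.*

1. *$\Gamma$ has $p\in\{2,3\}$ pages and degrees at most 4, and $\Lambda=[a]^\ell$. The instance has $p$ threads, $|G|=pa$, $m\ell\le k=O(m\ell)$, and $N=(ma^\ell)^{O(1)}$.*
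2. *$\Gamma$ is the complete graph with every edge repeated $2\mu$ times, and $\Lambda=[a]$. The instance has $m$ threads, $|G|=ma$, $k=\mu m(m-1)+1$, and $N=|G|^{O(k/m)}$.*

We apply these lemmas to grids, to the three-page expanders of [5], and to complete graphs.

**Theorem 5.** *The following hold for circuits over $\mathbb T_h$, where $h$ is the context bound of the instance.*

1. *Let $|G|\ge4$ and $\max(k,|G|)\le N\le|G|^k$. Some two-thread instance with $O(k)$ contexts and size $N^{O(1)}$ requires $2^{\Omega(\sqrt{k\log|G|\log N})}$ gates.*
2. *Let $|G|\ge6$. For infinitely many $k$, some three-thread instance of size $(k|G|)^{O(1)}$ requires $|G|^{\Omega(k)}$ gates.*
3. *For all $\varepsilon,c>0$ there are $n$ and $G$ such that, for infinitely many $k$, some $n$-thread instance requires more than $|G|^{(1/2-\varepsilon)k}N^c$ gates.*

**Arbitrary algorithms.** The *Clique hypothesis* states that $s$-cliques in $\nu$-vertex graphs cannot be found in time $f(s)\nu^{o(s)}$ for any computable $f$. It remains open after the recent algorithms for 3-SAT [15]. With $\rho=\sqrt{k\log|G|/\log N}$, Theorem 2 decides reachability in time $N^{O(1+\rho)}$.

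**Theorem 6.** *Under the Clique hypothesis, $k$-bounded reachability for two threads cannot be decided in time $N^{O(1)+o(\rho)}$, even when $|G|=4$.*

## 6 Related Work

**Context-bounded analysis.** Describing a thread by the global states at its context switches is standard [12, 13]. Weighted analysis under a context bound was studied in [14], using tensor products of weight domains. Madhusudan and Parlato [17] showed that computations with $k$ contexts have treewidth $O(k)$.

Shuffling and fusing interface words is due to Chini et al. [4], who used it for schedules of small dimension. In Theorem 4, splitting the threads and ordering the pieces makes it effective for all schedules.

**Techniques.** The relation between stacks, pages and separators goes back to work on Turing machines [7]. Paterson's square-root simulation of one-tape machines [22] is an early result of the same kind. Those bounds are in terms of the number of steps, which is unbounded in our problem.

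Marx and Pilipczuk [20] enumerate separators of an unknown planar solution. Representing derivations by linear conservation laws appears in [18]. Circuit lower bounds related to Lemma 8 are given in [9, 10, 11], and the reduction from Clique uses Marx's grid tiling [19].

## 7 Conclusion

The factor $|G|^k$ is not inherent in context-bounded reachability. For two threads the exponent drops to a square root. For any number of threads it drops below every fixed fraction of $k$. For semiring circuits the situation is different: three threads require a linear exponent, and for unrestricted numbers of threads the optimal coefficient is $1/2$.

We have not optimized the polynomial factors or implemented the algorithms. It remains open whether three-thread reachability can be decided in time $N^{O(k^{1-\delta})}$ for some $\delta>0$, and whether our bounds extend to infinite non-commutative semirings.

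## A Proofs of Section 2

**Proof of Lemma 1.** We build a weighted pushdown automaton of polynomial size with three phases.

1. It pushes a source configuration, by running the source automaton backwards.
2. It simulates any number of contexts of thread $j$, keeping the global state in its control. For each context it guesses and outputs $(g,g')$, starts in $g$, and may end the context only in $g'$.
3. It pops the stack while running the target automaton.

All auxiliary transitions have weight $\bar1$. Output is produced one letter at a time, by transitions that leave the stack unchanged. The variants in the lemma change only the output.

Let the nonterminal $[p,p']$ generate the runs from state $p$ to state $p'$ that begin and end with an empty stack. Its rules are:

- $[p,p]\to\epsilon$ and $[p,p'']\to[p,p'][p',p'']$, with weight $\bar1$;
- $[p,p']\to\sigma$ for each transition from $p$ to $p'$ that leaves the stack unchanged and outputs $\sigma$, a letter or $\epsilon$;
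- $[p,p']\to[u,u']$ for each push from $p$ to $u$ and pop of the same symbol from $u'$ to $p'$.

Rules of the last two kinds carry the product of the weights of their transitions. By idempotence, ambiguity does not affect the weight of a word.

Let $z(A)$ be the total weight of the derivations $A\Rightarrow^*\epsilon$, and let $u(A,B)$ be that of $A\Rightarrow^*B$. Compute first $z$ and then $u$ by fixed-point iteration from $\bar0$. There are polynomially many values and each changes at most $H$ times, so a fixed number $H\cdot N^{O(1)}$ of rounds suffices.

For every right-hand side $\alpha$ of the form $BC$ or $a$, give the new rule $A\to\alpha$ the weight $\bigoplus_{A'}u(A,A')\otimes\mathrm{wt}(A'\to\alpha)$. To check this, take an old derivation of a nonempty word. Descend from its root to the first node that produces a letter or has two children with nonempty yields. The part above this node is accounted for by $u$, and induction on the length applies below it. Conversely, every new rule expands into old derivations. ∎

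**Proof of Lemma 2.** Process the tree bottom-up. Mark a node if at least $\ell$ leaves of its subtree lie in no subtree of an already marked node. This marks at most $r/\ell$ nodes. Then mark all lowest common ancestors of marked nodes. This at most doubles their number and makes the marked set closed under lowest common ancestors.

The clusters are the marked nodes and the connected components of unmarked nodes. The top of a component is the root or a child of a marked node, so there are $O(1+r/\ell)$ clusters. A component has fewer than $\ell$ leaves, since otherwise its top would have been marked. At most one marked node has its parent in a given component, since the lowest common ancestor of two such nodes would lie in the component. ∎

## B Proofs of Section 3

**Proof of Lemma 3.** Call the positive span atom of a tile its *head*, and the negative span atoms its *children*. Consider the tiles of $\mathcal A_1$. Each span atom occurs among them as often as a head as it does as a child, except that $S_1[0,r]$ occurs once more as a head.

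Start from $S_1[0,r]$ and repeatedly expand an unexpanded atom by an unused tile with that head. The counting condition guarantees that such a tile exists. Spans shrink, so we obtain a derivation tree of a word $w_1$ of length $r$.

Among the unused tiles of $\mathcal A_1$, every span atom occurs equally often as a head and as a child. Suppose that some tile is unused, and choose one whose head has the longest span. That head is a child of an unused tile with a longer span, a contradiction.

In the same way, the tiles of $\mathcal A_2$ form a derivation tree of a word $w_2$. The letter atoms cancel only if $w_1=w_2$. ∎

**Proof of Lemma 4.** Join the $i$-th leaves of the two trees by an edge, for every $i$. The resulting graph $X$ is planar and has fewer than $4r$ nodes.

Every edge of $X$ corresponds to an atom, which occurs with opposite signs in the tiles at its two ends. Distinct edges have distinct atoms. Hence the sum $\mathrm{vec}(U)$ of the tile vectors of a node set $U$ is a signed sum of the atoms of the edges leaving $U$, plus at most two root atoms.

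Call $U$ *buildable* if $\mathrm{vec}(U)$ is narrow and $U$ is a singleton or a disjoint union of two buildable sets. By induction, after $|U|-1$ rounds $\mathrm{val}(\mathrm{vec}(U))$ absorbs the product of the weights in $U$. It therefore suffices to show that the set of all nodes is buildable.

Apply Lemma 2 to both trees, obtaining $m=O(1+r/\ell)$ clusters.

*Each cluster is buildable.* For a node $v$ of a cluster, let $U_v$ be the part of the cluster in the subtree of $v$. Build $U_v$ from $\{v\}$ by adding the sets $U_{v'}$ of its children in the cluster, one at a time. The vector of every set formed in this way has at most three span atoms. Its letter atoms lie in the at most two leaf intervals of the cluster. So it is narrow.

*The clusters can be joined.* Contracting the clusters gives a planar graph on $m$ vertices. By the planar separator theorem [16], removing $O(\sqrt m)$ vertices leaves two mutually non-adjacent sides with at most $2m/3$ vertices each. List the separator first and then the two sides, each ordered recursively.

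In any prefix of this order, the vertices with a neighbor outside the prefix lie in the separators along one branch of the recursion. Their number is at most $\sum_{i\ge0}O(\sqrt{(2/3)^im})=O(\sqrt m)$. Each of these clusters contributes at most three span atoms and two intervals of at most $\ell$ letter atoms. For large enough $c$, every prefix thus has a narrow vector, and we can add the clusters one by one. ∎

**Proof of Theorem 1.** At all times, $\mathrm{val}(v)$ is a sum of weights of multisets of tiles whose vectors sum to $v$. By Lemma 3, the bounded intersection absorbs the output. By Lemma 4, the output absorbs the bounded intersection. The time is $N^{O(t)}$, and $t\log N=O(\log N+\sqrt{r\log|\Delta|\log N})$. ∎

**Proof of Theorem 2.** By merging adjacent contexts of one thread and appending empty contexts, we may assume that exactly $k$ contexts alternate between the threads. We treat the two choices of the first thread separately and add the results.

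Suppose that thread 1 starts, and let $g_0,\dots,g_k$ be the global states at the context boundaries. Spelled over $G$, the interface word of thread 1 is $g_0g_1\,g_2g_3\cdots$, and that of thread 2 is $g_1g_2\,g_3g_4\cdots$. Prepend $g_s$ to the word of thread 2. Append $g_t$ to the word of the thread that does not run last, which is determined by the parity of $k$.

Two interface words alternate to a path of length $k$ from $g_s$ to $g_t$ exactly when the modified words are equal and have length $k+1$. Apply Theorem 1 to the grammars of Lemma 1, with $\Delta=G$ and $r=k+1$. ∎

## C Proofs of Section 4

We first show how to split one thread. A *factorization* of length $r$ consists of a partition of $[r]$ into sets $C$, possibly empty, and a table $f_C:\Sigma^{|C|}\to D$ for each set. We write $w|_C$ for the subword of $w$ at the positions in $C$.

**Lemma 10.** *Let $1\le r\le k$. For every thread $j$ there is a list of $N^{O(1+r/\ell)}$ factorizations such that, for all $w\in\Sigma^r$,*

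$$F_j(w)=\bigoplus_{\text{factorizations}}\ \bigotimes_Cf_C(w|_C).$$

*Each has $O(1+r/\ell)$ sets, and every set has at most $\ell$ elements and consists of at most two intervals. Given the grammar of Lemma 1, the list can be computed in time $|G|^{O(\ell)}N^{O(1+r/\ell)}$.*

*Proof.* A *skeleton* is an ordered tree whose vertices are labeled by span atoms. Its root is labeled $S[0,r]$, and its size is at most the bound on the number of clusters in Lemma 2. A vertex labeled $A[i,j]$ must have one of three forms.

- It has two children, whose spans split its own span. Then $C$ is empty and $f_C$ is the weight of the corresponding binary rule.
- It has one child, with nonterminal $B$ and a span inside its own. Then $C$ is the difference of the two spans. The value $f_C(uv)$ is the total weight of $A\Rightarrow^*uBv$, where the spans determine $|u|$ and $|v|$.
- It has no child. Then $C$ is its span, and $f_C(u)$ is the total weight of $A\Rightarrow^*u$.

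We require $|C|\le\ell$. There are $N^{O(1+r/\ell)}$ skeletons. Every table entry is computed by CYK parsing, treating the designated occurrence of $B$ as an extra letter.

The product for a skeleton expands into weights of derivation trees of $w$. By Lemma 2, every derivation tree of $w$ occurs for some skeleton. ∎

**Proof of Lemma 5.** For an interval $J\subseteq[n]$, let $F_J(w)$ be the sum of $\bigotimes_{j\in J}F_j(w_j)$ over all ways of writing $w$ as a shuffle of words $(w_j)_{j\in J}$. Its values on words of length at most $\ell$ are computed by adding one thread at a time and trying every subset of positions for that thread. This takes time $|G|^{O(\ell)}N^{O(1)}$.

*Construction.* We enumerate the following choices.

1. Choose a partition of $[n]$ into at most $2q+1$ intervals $J$, and lengths $r_J$ that sum to $k$. We require that $J$ is a single thread whenever $r_J>\ell$.
2. For every $J$ with $r_J>\ell$, choose a factorization from Lemma 10. For every other $J$, take the factorization with the single set $[r_J]$ and the table $F_J$. The $O(q)$ sets of all these factorizations, with their tables, are the rows.
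3. Choose $E=O(q)$, states $h_0=g_s,h_1,\dots,h_E=g_t$, and non-decreasing maps $c_J:[r_J]\to[E]$. We require that each set $c_J^{-1}(e)$ lies within one row, and that $\sum_J|c_J^{-1}(e)|\le\ell$ for every $e$.

For a row $C$ of $J$, the cell in column $e$ has length $|C\cap c_J^{-1}(e)|$. A non-decreasing map is determined by the sizes of its fibers, so there are $N^{O(q^2)}$ choices in total.

A filling is the same as a choice of words $w_J\in\Sigma^{r_J}$. Row $C$ of $J$ spells $w_J|_C$. The nonempty cells of column $e$ are the nonempty factors $w_J|_{c_J^{-1}(e)}$.

*Soundness.* Suppose that all columns are feasible. Concatenating their paths gives a path of length $k$ from $g_s$ to $g_t$. It is a shuffle of the $w_J$, because the maps $c_J$ are non-decreasing. The weight of the filling is absorbed by $\bigotimes_JF_J(w_J)$, and this product expands into terms of (1).

*Completeness.* Take a term of (1), with words $w_1,\dots,w_n$ and path $z$. Scan the threads from left to right. Each time, take the longest interval of total length at most $\ell$, or a single thread if its word is already longer. Two consecutive intervals have total length above $\ell$, so this is a valid first choice.

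Let $w_J$ be the subword of $z$ contributed by $J$. Our term is absorbed by $\bigotimes_JF_J(w_J)$. This is the sum, over all second choices, of the products of the row tables.

Fix any second choice. Cut $z$ after every $\ell$-th letter, and after every letter whose successor in its own word $w_J$ lies in a different row. Each row consists of at most two intervals, so there are $O(q)$ cuts. The resulting segments define a valid third choice, in which every column is feasible. Thus each of these products occurs in the value of some tableau. ∎

**Proof of Theorem 3.** We treat a semiring with at most $N$ elements, so that $H\le N$. Reachability is the Boolean case.

Take a tableau from Lemma 5. For each of the $N^{O(q)}$ tuples $(v_1,\dots,v_Q)\in D^Q$, we decide whether some filling has only feasible columns and gives every row $i$ the value $v_i$. The value of the tableau is the sum of $\bigotimes_iv_i$ over the successful tuples.

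For this decision, take the $k$ letters as variables with domain $\Sigma$. Every row gives a $0/1$ constraint stating that its value is $v_i$. Every column gives a $0/1$ constraint stating that it is feasible.

Feasibility is decided by dynamic programming over the current global state and the lengths of the prefixes used so far. There are at most $\prod_i(a_{i,e}+1)\le2^\ell$ tuples of such lengths. So all constraint tables can be computed in time $|G|^{O(\ell)}N^{O(1)}$.

Every variable lies in exactly two constraints. Hence $L=4\kappa$, and we may take $B=2\ell\log|G|$. There are at most $2^{2\kappa}$ fillings, so Gaspers's theorem over the ring $\mathbb Z/2^{\lfloor2\kappa\rfloor+1}\mathbb Z$ counts the solutions exactly. The total time over all tableaux is

$$N^{O(q^2)}\cdot|G|^{O(\ell)}\cdot2^{O(\kappa/\sqrt{\log(2+k/\ell)})}.$$

Let $x=\kappa/\log N$, so that $x\le k$. Choose $p=\max(1,x)^{1/3}$ and $\ell=\lceil k/p\rceil$. Then $q\le2p$ and $k/\ell\ge p/2$. The logarithm of the first two factors is $O(\log N+\kappa/p)$. Moreover, $p=\Omega(\sqrt{\log(2+x)})$ and $\log(2+k/\ell)=\Omega(\log(2+x))$. This gives the main bound, which can be written as

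$$N^{O(1+x/\sqrt{\log(2+x)})}.$$

The function $x/\sqrt{\log(2+x)}$ is increasing, so $x\le k$ gives $N^{O(k/\sqrt{\log k})}$. The exponent is also at most $\varepsilon x+O_\varepsilon(1)$, and $N^{\varepsilon x}=|G|^{\varepsilon k}$. ∎

**Proof of Lemma 6.** Let $W$ be the vertex set. For $U\subseteq W$, let $e(U)$ count the edges inside $U$, and let $\partial(U)$ count those leaving $U$.

Choose $S\subseteq W$ uniformly at random. The expectations of $e(S)$, $e(W\setminus S)$ and $\partial(S)$ are at most $k/4$, $k/4$ and $k/2$. Each quantity is a sum of at most $k$ indicators. Every indicator has zero covariance with all but at most $4\ell$ of them, and all covariances are at most $1/4$. So each variance is at most $k\ell$.

Put $\sigma=2\sqrt{k\ell}$. By Chebyshev's inequality, each quantity exceeds its mean by more than $\sigma$ with probability at most $1/4$. Fix a set $S$ for which none does.

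For $S\subseteq U\subsetneq W$ we have

$$\sum_{v\notin U}\big(\partial(U\cup\{v\})-\partial(U)\big)=2e(W\setminus U)-\partial(U)\le k/2+2\sigma-\partial(U).$$

If $\partial(U)\ge k/2+2\sigma$, some vertex can therefore be added without increasing $\partial$. Otherwise we add any vertex, which increases $\partial$ by at most $2\ell$. So $S$ can be grown to $W$ while keeping

$$\partial\le k/2+2\sigma+2\ell\le k/2+6\sqrt{k\ell}.$$

The same argument applied to $W\setminus S$ shrinks $S$ to the empty set. Together, the two chains give the order. ∎

**Proof of Lemma 7.** *Soundness.* We claim that every term of $V_i(y)$ comes from contents of the first $i$ rows such that each $y_e$ arises by fusions from a shuffle of their cells in column $e$. For the induction step, take the shuffle of $y_e$ and $x_e$, and expand each letter of $y_e$ in place. This gives a shuffle of the first $i$ cells from which $y'_e$ arises by fusions.

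A word that fuses to a path is itself a path with the same ends. So every term of the output is the weight of a filling with feasible columns.

*Completeness.* Fix a filling with feasible columns, and a witnessing path for each column. Define a multigraph on the rows, with one edge for every two adjacent letters of these paths that come from different rows. It has at most $k$ edges and degrees at most $2\ell$. Order the rows by Lemma 6.

In the path of column $e$, take the maximal factors made of letters from the first $i$ rows, and fuse each to a single letter. Let $y^i_e$ be the sequence of these letters. Each end of such a factor is an end of the path or corresponds to an edge leaving the first $i$ rows. Hence

$$2\sum_e|y^i_e|\le k/2+6\sqrt{k\ell}+2E,$$

so $y^i$ is a summary. Distinct maximal factors for the first $i-1$ rows are not adjacent in the path. Thus all fusions needed to pass from $y^{i-1}$ to $y^i$ are next to letters of row $i$. It follows that the output absorbs the weight of the filling.

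*Complexity.* There are $N^{O(q)}$ orders and at most $(b+1)^E|G|^{2b}$ summaries. For each summary we try at most $|G|^{2\ell}$ row contents, $\binom{b+\ell}{\ell}$ shuffles and $4^\ell$ sets of gaps. The entropy bound gives $\binom{b+\ell}{\ell}\le4^{\sqrt{b\ell}}$. Since $b=O(k)$, $\ell\le\sqrt{k\ell}$ and $2\le|G|\le N$, the product is $N^{O(q)}|G|^{k/2+O(\sqrt{k\ell})}$. ∎

**Proof of Theorem 4.** Apply Lemmas 5 and 7 with $\ell=\lceil\eta k\rceil$, where $0<\eta\le1$ is a sufficiently small multiple of $\varepsilon^2$. Then $q\le\lceil1/\eta\rceil$ and $\sqrt{k\ell}\le\sqrt\eta\,k+1/\sqrt\eta$. The bound follows, using $|G|\le N$. ∎

## D Proofs of Section 5

**Proof of Lemma 8.** A *parse tree* is obtained by unfolding the circuit from its output, keeping one input of each $\oplus$ gate and both inputs of each $\otimes$ gate. The output of the circuit is the minimum value of a parse tree. Define the *cost* of a parse tree as its number of variable leaves plus the ordinary sum of its constants. Call the tree *cheap* if its cost is at most $m$.

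*A cheap tree has cost exactly $m$, and its variable leaves form a term of $P_{\Gamma,\Lambda}$.* Set its variables to 1 and all others to $\infty$. The output is finite because $m\le h$. So the tree contains all $m$ distinct variables of some term, and these account for its entire cost.

*Every term has a cheap tree.* Set the variables of the term to 1 and all others to $\infty$. The output is $m$, and a parse tree that attains it is as required.

For each labeling $\varphi$, fix a cheap tree for its term. In this tree, fix a lowest node with more than $m/2$ variable leaves below it. As $m\ge2$, this node is a copy of an $\otimes$ gate $\gamma(\varphi)$. Its two subtrees and the rest of the tree partition the vertices of $\Gamma$ into sets $X_1,X_2,X_3$, each of size at most $m/2$.

Suppose that $\gamma(\varphi')=\gamma(\varphi)$, and let $i\in\{1,2\}$. Exchange the $i$-th subtrees at the chosen nodes of the two trees. This gives two parse trees of total cost $2m$. No parse tree has cost below $m$, so both are cheap and both form terms. Consequently $\varphi'$ has the same set $X_i$ as $\varphi$, and agrees with $\varphi$ on every edge leaving $X_i$.

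The two labelings therefore agree on all edges between different parts, and there are at least $\beta(\Gamma)$ of these. So each gate is chosen by at most a fraction $|\Lambda|^{-\beta(\Gamma)}$ of all labelings. ∎

**Proof of Lemma 9.** A global state is a pair $(j,\sigma)$ of a thread and a symbol from $[a]$. Only thread $j$ can move in this state. It sends a symbol $\sigma'$ to thread $j'$ by setting the state to $(j',\sigma')$.

The threads follow a fixed script, and each stores its place in the script in its control. They start with empty stacks. In the target, all have finished with empty stacks and the global state has been reset to a fixed value.

*Case 1.* Thread $j$ owns page $j$. Thread 1 also visits the vertices in their linear order. At a vertex $v$ the script has three steps.

1. For every edge to an earlier vertex, innermost first, the owner of its page pops a label and sends it to thread 1.
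2. Thread 1 guesses labels for the edges to later vertices. It now holds a labeling $\alpha$ of all edges at $v$, and takes a transition of weight $x_{v,\alpha}$.
3. For every edge to a later vertex, outermost first, thread 1 sends the label to the owner of its page, which pushes it.

Edges on one page do not interleave, so every pop returns the label of the correct edge. Sending a label takes $O(\ell)$ contexts, and no thread holds more than four labels in its control. This gives the stated parameters.

*Case 2.* The threads are the vertices of $\Gamma$, and the script follows an Euler tour. To traverse an edge, the current thread guesses its label and sends it to the other endpoint. Every thread remembers the labels of its $2\mu(m-1)=O(k/m)$ edges. In its last context, once it knows all of them, it takes the transition of weight $x_{v,\alpha}$.

In both cases, the computations that reach the target correspond to the labelings $\varphi$. They have weight $\bigotimes_vx_{v,\varphi|_v}$ and at most $k$ contexts. Translating pushes and pops into calls and returns adds only steps of weight $\bar1$, which can be taken within the same context. ∎

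**Proof of Theorem 5.** *Part 1.* The $s\times s$ grid has two pages. Order its vertices row by row in alternating directions, and put the edges between rows $i$ and $i+1$ on the page given by the parity of $i$. The remaining edges join consecutive vertices and can go on either page.

In a partition considered by $\beta$, the largest part $X$ has between $m/3$ and $m/2$ vertices. If some row lies inside $X$ and another lies outside it, every column contains an edge leaving $X$. Otherwise at least $s/3$ rows contain such an edge. Hence $\beta\ge s/3$.

Apply Lemmas 8 and 9 with

$$a=\lfloor|G|/2\rfloor,\qquad\ell=\lceil\log N/\log|G|\rceil,\qquad s=\max\big(2,\lceil\sqrt{k/\ell}\,\rceil\big),$$

leaving any extra global state unused. The instance has $O(k)$ contexts and size $N^{O(1)}$. It requires $a^{\ell s/3}=2^{\Omega(\sqrt{k\log|G|\log N})}$ gates.

*Part 2.* We use the graphs of [5, Theorem 3 and Lemma 9]. For some $\delta>0$ and infinitely many $m$, there is a bipartite graph with three pages, degrees at most 3, and sides $A,B$ of size $m/2$. In this graph, every subset $S$ of either side with $|S|\le m/4$ has at least $(1+\delta)|S|$ neighbors.

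Again let $X$ be the largest part of a partition, and suppose that $|X\cap A|\ge|X\cap B|$. Choose $S\subseteq X\cap A$ of size $\min(|X\cap A|,\lfloor m/4\rfloor)$. Then $|S|\ge|X\cap B|$ and $|S|=\Omega(m)$. So $S$ has at least $\delta|S|$ neighbors outside $X$, which shows $\beta=\Omega(m)$. Apply Lemmas 8 and 9 with $a=\lfloor|G|/3\rfloor$ and $\ell=1$.

*Part 3.* For the multigraph of Lemma 9(2), the number of edges between three parts of size at most $m/2$ is

$$\mu\Big(m^2-\sum_i|X_i|^2\Big)\ge\mu m^2/2\ge k/2.$$

So every circuit has at least $(|G|/m)^{k/2}$ gates. Choose $m$ so large that $N^c\le|G|^{\varepsilon k/2}$. Then choose $a$ so large that $m<|G|^\varepsilon$. The claim follows for every $\mu\ge1$. ∎

**Proof of Theorem 6.** Take a graph on $\nu$ vertices and an integer $s$ with $2\le s\le\nu$. Apply Lemma 9(1) to the $s\times s$ grid with $a=2$ and $\ell=\lceil\log\nu\rceil$, so that labels can name vertices of the graph.

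At grid position $(i,j)$, keep the transition for a labeling $\alpha$ exactly when:

- all its horizontal edges name the same vertex $u$;
- all its vertical edges name the same vertex $v$;
- $u=v$ if $i=j$, and $u$ is adjacent to $v$ otherwise.

The target is reachable exactly when the graph has an $s$-clique. The instance has $|G|=4$, $k=\Theta(s^2\log\nu)$ and $\log N=\Theta(\log\nu)$, so $\rho=\Theta(s)$. Time $N^{O(1)+o(\rho)}$ would therefore give time $\nu^{o(s)}$ for Clique. ∎
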